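# Approximation of Optimal Control Problems for Nondivergence Elliptic Equations with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

We approximate linear-quadratic control problems with pointwise control bounds on a smooth bounded domain. The state equation is uniformly elliptic and in nondivergence form, with bounded measurable coefficients and a nonnegative zero-order term. No Cordes condition is imposed. Using basis functions computed from the operator, we prove error estimates that require no smoothness of the coefficients. For positive control cost and square-integrable targets, we determine the best exponent of convergence for schemes that use $n$ continuous measurements of the target. It is given by the critical integrability exponent of adjoint solutions.

## 1. Introduction

We study the approximation, by mathematical programs with $n$ unknowns, of the problem of minimizing

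$$J(v)=\|y(v)-Z_d\|^2+\nu\|v\|^2,\qquad \xi_0\le v\le \xi_1 .$$

Here $Ay(v)=f+v$ in a smooth bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, and $y(v)=0$ on $\partial\Omega$. The elliptic operator $A$ is in nondivergence form.

Falk [10] treated this problem for $C^\infty$ coefficients. With piecewise constant controls on cells of size $k$, and a state solver with error $O(h^\gamma)$, he bounded the squared errors in control and state by $C[k^2+h^\gamma]$. His proof rests on the $H^1$ regularity of the adjoint state. In nondivergence form, however, the adjoint state is in general no smoother than the coefficients. We shall see that for continuous coefficients any control spaces chosen in advance may converge arbitrarily slowly.

We determine what can be achieved with no regularity of the coefficients at all. Assume that the leading matrix has eigenvalues in $[1,\Lambda]$, where $\Lambda>1$, that the other coefficients are bounded, and that the zero-order coefficient is nonnegative. Let $f,\xi_0,\xi_1\in L^\infty$, $Z_d\in L^2$, and $\nu>0$. For discontinuous coefficients, solutions are understood as limits of solutions of smooth problems. Our results are the following.

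(a) The state equation can be reduced to a sparse system with one unknown per cell. The maximum norm error is $O(h^2)$ for every bounded right side (Theorem 3).

(b) Falk's estimate holds in the form $C[k^2\log(1/k)+h^2]$, with $C$ independent of $\nu$, if his cell means are weighted by one adjoint solution. The program still has box constraints, and its control cost is convex and separable (Theorem 4).

(c) For constant bounds, one may instead keep Falk's quadratic program and adapt only the partition to $A$. The best worst-case control error is then $n^{-1/(N+1)}$, up to a logarithm (Theorems 4 and 5).

(d) Among all schemes that use $n$ continuous measurements of $Z_d$, the best worst-case exponent for the $L^2$ control error is

$$\min(2,q_*)/N .$$

Here $q_*=q_*(N,\Lambda)$ is the critical integrability exponent of adjoint solutions (Theorem 6). The error $O(n^{-1/(N-1)})$ is always attainable, and no larger exponent is valid for all $\Lambda$. In three dimensions the order $n^{-2/3}$ is attainable for $\Lambda<4$ and unattainable for $\Lambda>4$.

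As usual in numerical homogenization, the weight and the basis functions are computed once from $A$, independently of the data. We take them to be exact and count only the unknowns of the reduced problem.

For regular coefficients, second order approximations of the control were obtained by Meyer and Rösch [16] and Hinze [13]. Control problems with rough coefficients in divergence form, where the adjoint state remains in $H^1$, are treated in [3]. For nondivergence equations, the convergence rates known to us require either regularity of the coefficients, as in Nochetto and Zhang [18], or a condition of Cordes type, as in Smears and Süli [20]. The work closest to (a) is the multiscale method of Freese, Gallistl, Peterseim, and Sprekeler [11], which also assumes the Cordes condition.

Several ideas are borrowed. Eliminating the fine scales and localizing by an iteration follows Målqvist and Peterseim [15] and Kornhuber and Yserentant [14]. We replace their energy estimates by the Krylov–Safonov theorem. Quotients of adjoint solutions were studied by Bauman [1] and Escauriaza [8]. That theory yields a small Hölder exponent, whereas (b) requires essentially a full derivative. We obtain it by an entropy argument of the kind used for random walks in [2]. The use of Borsuk's theorem for lower bounds follows [7].

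The paper is organized as follows. Section 2 formulates the problem, and Section 3 gives a general approximation theorem. Sections 4 and 5 contain a priori estimates for the resolvent and the adjoint state. In Section 6 we construct the approximate problems and estimate their errors. Section 7 contains the lower bounds. Up to that point the upper estimates are proved uniformly for smooth coefficients, and Section 8 passes to measurable ones.

## 2. Formulation of the Problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary. We write $\|\cdot\|_t$ for the norm of $L^t$ and for operator norms on $L^t$. We put $\|\cdot\|=\|\cdot\|_2$ and $(v,w)=\int_\Omega vw\,dx$. A star denotes the adjoint for this pairing.

Fix $\Lambda>1$ and $b\ge0$. Let $\mathscr A$ be the class of operators

$$Ay=-\sum_{i,j}a_{ij}\,\partial_i\partial_jy+\sum_i a_i\,\partial_iy+ay$$

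with coefficients in $C^\infty(\mathbb R^N)$ such that

$$a_{ij}=a_{ji},\qquad I\le(a_{ij})\le\Lambda I,\qquad |(a_1,\dots,a_N)|\le b,\qquad 0\le a\le b. \tag{1}$$

The principal part of $A$ is denoted by $A_0$. Let $SF$ be the solution of $Ay=F$ in $\Omega$, $y=0$ on $\partial\Omega$. The operator $S$ preserves positivity, and Aleksandrov's estimate [12, Theorem 9.1] gives

$$\|SF\|_\infty\le C\|F\|_N. \tag{2}$$

Let $f\in L^\infty$, $Z_d\in L^2$, and $\nu>0$. Let $\xi_0\le\xi_1$ be measurable functions with $|\xi_i|\le\Xi$. Set $y(v)=S(f+v)$ and $K=\{v:\xi_0\le v\le\xi_1\text{ a.e.}\}$.

**Problem (P).** Find $u\in K$ minimizing $J$ over $K$.

By strict convexity and weak compactness there is a unique solution. With $P_Kv=\max(\xi_0,\min(\xi_1,v))$, it is characterized by

$$u=P_K(-p/\nu),\qquad p=S^*\phi,\qquad \phi=y(u)-Z_d. \tag{3}$$

*Notational Remark.* Positive constants $C,c,h_0$ may depend on $\Omega,\Lambda,b$, on the exponents in a statement, and on bounds for $\|f\|_\infty$, $\Xi$, and $\|Z_d\|$. They do not otherwise depend on $A$, and they do not depend on $\nu$. Thus $\|\phi\|\le C$ in (3). Mesh sizes $h,k$ are always at most a sufficiently small $h_0\le1/2$.

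Let $B_1$ be the unit ball, and let $m_{A_0}$ solve $A_0^*m=1$ in $B_1$, $m=0$ on $\partial B_1$. Define

$$q_*=\sup\Big\{q:\ \sup_{A\in\mathscr A}\|m_{A_0}\|_{L^q(B_1)}<\infty\Big\}. \tag{4}$$

The following lemma collects known facts. For recent work on the related exponent in (2), see [6].

**LEMMA 1.** *We have*

$$\frac N{N-1}<q_*\le\frac N{N-1}\cdot\frac\Lambda{\Lambda-1}.$$

*If $N=3$ and $\Lambda<4$, then $q_*>2$.*

*Proof.* Fabes and Stroock [9] proved that the Green's function of $A_0$ in a ball is bounded in $L^q$, uniformly in the pole, for some $q>N/(N-1)$. The exponent and the bound depend only on $N$ and $\Lambda$. Integrating over the pole gives the first inequality.

For the second we use the radial example of Pucci [19]. Choose $A_0$ with matrix $I+(\Lambda-1)x\otimes x/|x|^2$ for $|x|\ge\varepsilon$, and put $\gamma=1-(N-1)/\Lambda$. Let $y$ be radial, with $y(1)=0$ and $y'(\rho)=-\zeta(\rho/\varepsilon)\rho^{\gamma-1}$. Here $\zeta\ge0$ is smooth, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. Then $A_0y$ is supported in $|x|\le2\varepsilon$ and bounded by $C\varepsilon^{\gamma-2}$. With $1/q+1/r=1$,

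$$c\le\int_{B_1}y=\int_{B_1}m_{A_0}A_0y\le C\|m_{A_0}\|_q\,\varepsilon^{\gamma-2+N/r}.$$

The exponent of $\varepsilon$ is positive when $q>N\Lambda/((N-1)(\Lambda-1))$.

Finally let $N=3$ and $\Lambda<4$. The convex function $\sqrt2\,|\lambda|-\lambda_1-\lambda_2-\lambda_3$ is negative at the vertices of $[1,\Lambda]^3$. Hence the Cordes condition $\sum a_{ij}^2\le(2+\varepsilon)^{-1}(\sum a_{ii})^2$ holds uniformly for some $\varepsilon>0$. Campanato's theorem [4] then gives, for some $r<2$, the uniform estimate $\|D^2y\|_r\le C\|A_0y\|_r$ for $y$ vanishing on $\partial B_1$. Duality yields $q_*>2$. ∎

## 3. An Approximation Technique and an Approximation Theorem

Choose an approximation $y_0\in L^2$ of $Sf$, and an operator

$$Tv=\sum_{j=1}^n(v,g_j)\psi_j,\qquad g_j\in L^1,\quad\psi_j\in L^2 .$$

**Problem $(P_T)$.** Find $\tilde u\in K$ minimizing $\|y_0+Tv-Z_d\|^2+\nu\|v\|^2$.

This is a variational discretization in the sense of [13], and it has a unique solution. In the unknowns $\alpha_j=(v,g_j)$ it is the convex program

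$$\min_\alpha\ \Big\|y_0+\sum_j\alpha_j\psi_j-Z_d\Big\|^2+\nu\Phi(\alpha),\qquad \Phi(\alpha)=\inf\{\|v\|^2:v\in K,\ (v,g_j)=\alpha_j\ \forall j\}. \tag{5}$$

Its solution depends on $Z_d$ only through the $n$ numbers $(Z_d,\psi_j)$. If the $g_j$ are nonnegative and have disjoint supports, the constraints are $(\xi_0,g_j)\le\alpha_j\le(\xi_1,g_j)$, and $\Phi$ is a sum of functions of one variable.

Put $\tilde y=y_0+T\tilde u$. As in [10], we measure the error by

$$\mathscr E=\frac\nu2\|u-\tilde u\|^2+\frac12\|y(u)-\tilde y\|^2 .$$

For real $s,t$ let

$$d(s,t)=\frac{(s-t)^2}{|s|+|t|},\qquad d(0,0)=0 .$$

**THEOREM 1.** *Let $p,\phi$ be as in (3), and set $\hat p=T^*\phi$ and $e=y_0+Tu-y(u)$. Then*

$$\mathscr E\le\int_\Omega\min\{\nu^{-1}|p-\hat p|^2,\ 2\Xi\,d(p,\hat p)\}\,dx+\frac12\|e\|^2. \tag{6}$$

*Proof.* Write $y=y(u)$. The variational inequality for $\tilde u$ gives

$$(\tilde y-Z_d,T(u-\tilde u))+\nu(\tilde u,u-\tilde u)\ge0 .$$

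Insert $\tilde y-Z_d=\phi+\tilde y-y$ and $T(u-\tilde u)=e+y-\tilde y$. We obtain

$$\nu\|u-\tilde u\|^2+\|y-\tilde y\|^2\le(\hat p+\nu u,u-\tilde u)+(\tilde y-y,e),$$

and hence

$$\mathscr E\le\int_\Omega\Big[(\hat p+\nu u)(u-\tilde u)-\frac\nu2(u-\tilde u)^2\Big]dx+\frac12\|e\|^2 .$$

As a function of $\tilde u(x)\in[\xi_0(x),\xi_1(x)]$, the integrand is largest at $\hat u=P_K(-\hat p/\nu)$. By (3), $(p+\nu u)(u-\hat u)\le0$. So the integrand is at most $|p-\hat p|\,|u-\hat u|$.

Clearly $|u-\hat u|\le|p-\hat p|/\nu$. Also, if $\tau$ denotes truncation to $[-\Xi,\Xi]$, then $P_K=P_K\tau$ and

$$|\tau s-\tau t|\le2\Xi\,\frac{|s-t|}{|s|+|t|}.$$

This is immediate for opposite signs. For $0\le t<s$ it follows from $\tau t\ge(t/s)\tau s$. The two bounds on $|u-\hat u|$ give (6). ∎

## 4. A Priori Estimates for the Resolvent

For $0<\ell\le1$ let $R=(I+\ell^2A)^{-1}$, with zero boundary values on $\partial\Omega$. Then

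$$R\ge0,\qquad R1\le1,\qquad S=\ell^2R+SR=\ell^2R+RS. \tag{7}$$

We use two results of Krylov and Safonov [12, Sections 9.8 and 9.9]. The first is Harnack's inequality. If $H\ge0$ and $A_0H=0$ in a ball, then $\sup H\le C\inf H$ on the concentric ball of half the radius.

The second is the local Hölder estimate for solutions with bounded right side. It holds up to the boundary for zero boundary values, under a uniform exterior cone condition. We have $|RF|\le\|F\|_\infty$ and $|\ell^2ARF|\le2\|F\|_\infty$. Applying the estimate in $\ell^{-1}\Omega$ therefore gives

$$|RF(x)-RF(z)|\le C_0\,(|x-z|/\ell)^{\alpha}\|F\|_\infty,\qquad x,z\in\Omega, \tag{8}$$

where $C_0$ and $\alpha>0$ depend only on $\Omega,\Lambda,b$.

We also need a decay estimate. Let $\omega\subset B(x_0,\rho)$ be open. Suppose $w+\ell^2Aw=0$ in $\omega$, $|w|\le1$ on $\partial\omega$, and $w=0$ on $\partial\omega\cap B(x_0,\rho)$. Then

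$$|w(x)|\le C\exp\big(-c(\rho-|x-x_0|)/\ell\big). \tag{9}$$

This follows by comparison with $\exp\big(c\sqrt{1+|x-x_0|^2/\ell^2}\big)$, which is a supersolution for small $c$.

**LEMMA 2.** *Let $1<q<q_*$ and $1/q+1/r=1$. Then $\|R\|_r\le C$ for $\ell\le c$.*

*Proof.* It suffices to consider $0\le F\in C^1_0(\Omega)$, extended by zero. First suppose $A=A_0$. Let $[F]_\rho(x)$ be the $r$th root of the mean of $F^r$ over $B(x,\rho)$. Its norm in $L^r(\mathbb R^N)$ equals $\|F\|_r$.

Fix $x$, put $B=B(x,\rho)$, and let $S_B,R_B$ be the operators with zero boundary values on $\partial B$. By (4) and scaling, the mean of $S_{2B}F$ over $2B$ is at most $C\rho^2[F]_{2\rho}(x)$. The function $H=S_{2B}F-S_BF$ satisfies $A_0H=0$ and $0\le H\le S_{2B}F$ in $B$. Harnack's inequality therefore gives

$$H\le C\rho^2[F]_{2\rho}(x)\quad\text{on }\tfrac12B .$$

Now $w=R_{2B}F-R_BF$ is nonnegative and solves $w+\ell^2A_0w=0$ in $B$. On $\partial B$ it is at most $\ell^{-2}S_{2B}F=\ell^{-2}H$. Hence $w\le\ell^{-2}H$ in $B$, and (9) on $\frac12B$ yields

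$$w(x)\le C(\rho/\ell)^2e^{-c\rho/\ell}[F]_{2\rho}(x).$$

The value $R_BF(x)$ tends to zero as $\rho\to0$, and it dominates $RF(x)$ once $B\supset\Omega$. Summing over $\rho=2^i\ell$, we find

$$RF(x)\le C\sum_{i\in\mathbb Z}4^ie^{-c2^i}[F]_{2^{i+1}\ell}(x).$$

Taking $L^r$ norms proves the lemma for $A_0$.

For general $A$, let $R_0$ be the resolvent of $A_0$. Choose $s>1$ so close to $1$ that the case just proved applies in $L^{r/s}$. Put $v=(R_0(F^s)+\varepsilon)^{1/s}$ with $\varepsilon>0$. The chain rule and (1) give

$$v+\ell^2Av\ge\frac1s v^{1-s}F^s+\Big(1-\frac1s\Big)v+\ell^2\Big[(s-1)\frac{|\nabla v|^2}{v}-b|\nabla v|\Big].$$

The bracket is at least $-b^2v/(4(s-1))$. For small $\ell$, the right side is therefore at least half the sum of its first two terms. By Young's inequality that sum is at least $F$. Thus $RF\le2v$. Letting $\varepsilon\to0$, we get

$$\|RF\|_r\le2\|R_0(F^s)\|_{r/s}^{1/s}\le C\|F\|_r .\qquad∎$$

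## 5. Regularity of the Adjoint State

Let $\Omega_k^j$ be the nonempty intersections of $\Omega$ with the open cubes of a grid whose cubes have diameter $k$. There are at most $Ck^{-N}$ of them. Put

$$m=S^*1 .$$

Then $m>0$ in $\Omega$, and $\|m\|_{N/(N-1)}\le C$ by (2). We define two averaging operators.

The first takes weighted means on the grid cells:

$$Q_1v=\int_{\Omega_k^j}mv\,dx\Big/\int_{\Omega_k^j}m\,dx\quad\text{on }\Omega_k^j .$$

The second, $Q_2$, takes ordinary means on a partition adapted to $m$. One cell of this partition is

$$E_0=\{m<k^4\}\cup\{m>k^{-4(N-1)}\}.$$

The others are

$$E_{ij}=\{x\in\Omega_k^j\setminus E_0:\ (1+k)^i\le m(x)<(1+k)^{i+1}\},\qquad i\in\mathbb Z .$$

After null sets are discarded, at most $Ck^{-N-1}\log(1/k)$ cells remain. Both operators are contractions on $L^\infty$, and their adjoints are contractions on $L^1$.

The next theorem replaces both the $H^1$ estimate and the Poincaré inequality used in [10].

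**THEOREM 2.** *Let $\phi\in L^2$ be arbitrary, $p=S^*\phi$, and $Q\in\{Q_1,Q_2\}$. Then*

$$\int_\Omega d(p,Q^*p)\,dx\le Ck^2\log(1/k)\,\|\phi\|. \tag{10}$$

*Moreover, for $F\in L^\infty$,*

$$\|S(F-QF)\|\le Ck\,(\log(1/k))^{1/2}\|F\|_\infty. \tag{11}$$

The proof uses some elementary properties of $d$. Clearly $d$ is positively homogeneous of degree one, and $d(s,t)\le|s-t|$.

**LEMMA 3.** (i) *For real $s,t,z$, we have $d(s,t)\le8[d(s,z)+d(z,t)]$.*

(ii) *If $\bar v$ is the mean of $v$ for a probability measure $\mu$, then $\int d(v,\bar v)\,d\mu\le40\int d(v,z)\,d\mu$ for every constant $z$.*

*Proof.* With $\sigma(t)=|t|^{1/2}\operatorname{sgn}t$, the quantities $d(s,t)$ and $(\sigma(s)-\sigma(t))^2$ agree within a factor $2$. This gives (i).

The function $s\mapsto(s-z)^2/(|s-z|+|z|)$ is convex and agrees with $d(s,z)$ within a factor $2$. By Jensen's inequality, $d(\bar v,z)\le4\int d(v,z)\,d\mu$. Now (ii) follows from (i). ∎

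*Proof (Theorem 2).* Normalize $\|\phi\|=1$ and put $v=p/m$. Take $\ell=Lk$, where $L$ is fixed so that $C_0L^{-\alpha}\le1/2$.

*Step 1: Truncation.* Positivity gives $(SF)^2\le(S1)\,S(F^2)$, so that $\|SF\|^2\le C\int mF^2$. Since $\int mvF=(\phi,SF)$, it follows that

$$\int_\Omega mv^2\le C,\qquad \int_E|p|\le C\Big(\int_Em\Big)^{1/2}\quad\text{for measurable }E\subset\Omega. \tag{12}$$

Let $w$ be the truncation of $v$ to $[-k^{-2},k^{-2}]$. Then

$$\int_\Omega m|v-w|\le k^2\int_\Omega mv^2\le Ck^2. \tag{13}$$

By (7), $R^*$ is a contraction on $L^1$, and

$$p-R^*p=\ell^2R^*\phi,\qquad m-R^*m=\ell^2R^*1 .$$

Together with (13), this gives

$$\|mw-R^*(mw)\|_1\le Ck^2,\qquad R^*m\le m. \tag{14}$$

*Step 2: An entropy estimate.* Write $RF(x)=\int F\,d\pi_x$, where $\pi_x$ is absolutely continuous with mass at most one. Make $\pi_x$ a probability measure by putting the missing mass at an additional point, and set $w=0$ there.

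Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=(k^2+|t|)^{-1}$. Put $\Theta(t)=t\Psi'(t)-\Psi(t)$, which is nonnegative, and

$$\beta(s,t)=\Psi(s)-\Psi(t)-\Psi'(t)(s-t)=\Psi(s)+\Theta(t)-s\Psi'(t).$$

Taylor's formula gives

$$2\beta(s,t)\ge\frac{(s-t)^2}{k^2+|s|+|t|}\ge d(s,t)-k^2 .$$

Using (14) and $|\Psi'(w)|\le\log(1+k^{-4})$, we obtain

$$\begin{aligned}
\int_\Omega m(x)\int\beta(w(x),w(x'))\,d\pi_x(x')\,dx
&=\int_\Omega\big[m\Psi(w)+(R^*m)\Theta(w)-R^*(mw)\Psi'(w)\big]\\
&\le\int_\Omega\big[mw-R^*(mw)\big]\Psi'(w)\\
&\le Ck^2\log(1/k).
\end{aligned}$$

Hence $V(x)=\int d(w(x),w(x'))\,d\pi_x(x')$ satisfies

$$\int_\Omega mV\le Ck^2\log(1/k). \tag{15}$$

*Step 3: Comparison within a cell.* Let $x,z\in\Omega_k^j$. By (8), the total variation of $\pi_x-\pi_z$ is at most $1/2$ on $\Omega$, and therefore at most $1$ with the additional point. So the measure $\min(\pi_x,\pi_z)$ has mass at least $1/2$. Integrate Lemma 3(i) against this measure, with intermediate value $w(x')$. The result is

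$$d(w(x),w(z))\le16\,[V(x)+V(z)].$$

Choose $z_j\in\Omega_k^j$ at which $V$ does not exceed its $m$-weighted mean over the cell. Then

$$\sum_j\int_{\Omega_k^j}m\,d(w,w(z_j))\le32\int_\Omega mV .$$

By (13), (15), and Lemma 3,

$$\int_\Omega m\,d(v,Q_1v)\le Ck^2\log(1/k).$$

Since $Q_1^*p=mQ_1v$, this is (10) for $Q_1$.

*Step 4: The adapted partition.* Define $p'=0$ on $E_0$ and $p'=(1+k)^iQ_1v$ on $E_{ij}$. This function is constant on each cell. The bound on $\|m\|_{N/(N-1)}$ gives $\int_{E_0}m\le Ck^4$, so (12) yields $\int_{E_0}d(p,p')\le Ck^2$. Outside $E_0$,

$$d(Q_1^*p,p')\le k^2|Q_1^*p| .$$

Also $\|Q_1^*p\|_1\le\|p\|_1\le C$. Step 3 and Lemma 3(i) now give $\int d(p,p')\le Ck^2\log(1/k)$. Lemma 3(ii), applied on each cell, proves (10) for $Q_2=Q_2^*$.

Finally, for either $Q$, the Schwarz inequality gives

$$\|p-Q^*p\|_1^2\le2\|p\|_1\int_\Omega d(p,Q^*p).$$

Since $(\phi,S(F-QF))=(p-Q^*p,F)$, estimate (11) follows. ∎

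## 6. Construction of the Approximate Problems and Error Estimates

We first construct a solver for the state equation. It plays the part of "method M" in [10].

**THEOREM 3.** *Let $1<q<q_*$ and $1/q+1/r=1$. For every $A\in\mathscr A$ there is a linear operator $S^h$, of rank at most $Ch^{-N}$, such that*

$$\|SF-S^hF\|_t\le Ch^2\|F\|_t\qquad\text{for }t=r\text{ and }t=\infty. \tag{16}$$

*The function $S^hF$ is found from a linear system with one unknown per cell $\Omega_h^j$ and at most $C\log^{2N}(1/h)$ nonzero entries per row. Each basis function, matrix entry, and entry of the right side is determined by Dirichlet problems within a set of diameter $Ch\log^2(1/h)$.*

*Proof.* Write $|||X|||=\max(\|X\|_r,\|X\|_\infty)$. Choose $r_1<r$ to which Lemma 2 also applies. By the Riesz–Thorin theorem,

$$\|X\|_{r_1}\le C,\quad\|X\|_\infty\le\eta\le1\quad\Longrightarrow\quad|||X|||\le C\eta^{1-r_1/r}. \tag{17}$$

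Let $\Pi$ take ordinary means on the cells $\Omega_h^j$. Put $\ell=Lh$ and $D=(I-\Pi)R$. Then $\|D\|_\infty\le C_0L^{-\alpha}$ by (8), and $\|D\|_{r_1}\le C$ by Lemma 2. Fix $L\ge1$ so large that (17) gives $|||D|||\le1/4$, and then take $h_0$ small enough for Lemma 2 to apply. Set

$$G=(I-D)^{-1},\qquad W=\Pi RG .$$

From (7) we have $S=(\ell^2R+S\Pi R)G$. On one fixed grid, $\Pi$ maps $L^r$ into $L^\infty$ with a norm independent of $A$. Using the identity on that grid, together with (2), shows that $|||S|||\le C$.

*An exact reduction.* Let $y=SF$, $Y=\Pi y$, and $g=y+\ell^2F$. Then $y=Rg=Y+Dg$, so that $g=G(Y+\ell^2F)$. Consequently,

$$Y=W(Y+\ell^2F),\qquad y=GY+\ell^2GDF. \tag{18}$$

For a piecewise constant $Y_0$, take $F=\ell^{-2}Y_0$ in the first equation. It becomes

$$(I-W)(Y_0+\ell^{-2}\Pi SY_0)=Y_0 .$$

Thus $I-W$ is invertible on the piecewise constants, and its inverse is bounded by $Ch^{-2}$ in both norms.

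*Localization.* Choose $x_j\in\Omega_h^j$ and an integer $\sigma\ge2$. On $\Omega_h^j$, let $\tilde RF$ equal the solution of $w+\ell^2Aw=F$ in $\Omega\cap B(x_j,\sigma\ell)$ with zero boundary values. This set satisfies an exterior sphere condition, so the problem is solvable for bounded $F$.

The maximum principle gives $0\le\tilde R\le R$, and (9) gives $\|R-\tilde R\|_\infty\le Ce^{-c\sigma}$. By (17), $|||R-\tilde R|||\le Ce^{-c\sigma}$. Define

$$\tilde G=\sum_{i=0}^{\sigma}\big((I-\Pi)\tilde R\big)^i,\qquad\tilde W=\Pi\tilde R\tilde G .$$

Take $\sigma=\lceil C_1\log(1/h)\rceil$ with $C_1$ large. The Neumann series then shows that

$$|||G-\tilde G|||+|||W-\tilde W|||\le h^4 .$$

For small $h$, the operator $I-\tilde W$ is therefore also invertible on the piecewise constants, with inverse bounded by $Ch^{-2}$. We define

$$S^hF=\tilde G\tilde Y,\qquad\text{where}\quad\tilde Y=\tilde W(\tilde Y+\ell^2F). \tag{19}$$

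Each application of $\tilde R$ or $\Pi$ couples points at distance at most $2\sigma\ell$. At most $2\sigma+2$ such factors occur in any term. This proves the assertions about locality and sparsity.

Finally, (18) and (19) give

$$Y-\tilde Y=(I-\tilde W)^{-1}(W-\tilde W)(Y+\ell^2F),$$

$$y-S^hF=\ell^2GDF+(G-\tilde G)Y+\tilde G(Y-\tilde Y).$$

The first identity yields $\|Y-\tilde Y\|_t\le Ch^2\|F\|_t$, and the second then yields (16). ∎

We can now apply Theorem 1.

**THEOREM 4.** *Let $A\in\mathscr A$, let $q$ and $S^h$ be as in Theorem 3, and take $y_0=S^hf$.*

(i) *If $T=S^hQ_1$ or $T=S^hQ_2$, then*

$$\mathscr E\le C\,[k^2\log(1/k)+h^2]. \tag{20}$$

(ii) *If $T=S^h$ and $q\le2$, then*

$$\mathscr E\le C\,[\nu^{1-q}h^{2q}+h^4]. \tag{21}$$

*The choice $q=N/(N-1)$ is always permitted.*

*Proof.* (i) Here $\hat p=Q^*(S^h)^*\phi$. By duality from (16) with $t=\infty$, we have $\|\hat p-Q^*p\|_1\le Ch^2$. Theorem 2 and Lemma 3(i) give

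$$\int_\Omega d(p,\hat p)\le C[k^2\log(1/k)+h^2].$$

Also $e=(S^h-S)(f+Qu)+S(Qu-u)$. By (11) and (16), $\|e\|^2\le C[h^4+k^2\log(1/k)]$. Insert these bounds in (6).

(ii) By duality from (16) with $t=r$, we have $\|p-\hat p\|_q\le Ch^2\|\phi\|_q\le Ch^2$. Also $\|e\|\le Ch^2$. For $s\ge0$,

$$\min\{\nu^{-1}s^2,2\Xi s\}\le\nu^{1-q}(2\Xi)^{2-q}s^q .$$

Since $d(p,\hat p)\le|p-\hat p|$, estimate (6) gives (21). The last assertion follows from Lemma 1. ∎

For $T=S^hQ_1$, program (5) has $O(k^{-N})$ unknowns. Each is bounded by the weighted cell means of $\xi_0$ and $\xi_1$. On $\Omega_k^j$ the computed control is $P_K(c_jm)$ for a constant $c_j$. This is a weighted version of the truncated constants in [10, Lemma 4].

For $T=S^hQ_2$ and constant bounds, the infimum defining $\Phi$ is attained by a piecewise constant function. So (5) is exactly Falk's quadratic program on the adapted partition. With $h=k$ and $\nu$ fixed, its control error with $n$ cells is $O(n^{-1/(N+1)}\log n)$.

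## 7. Sharpness of the Order of Convergence Estimates

In this section $f=0$, $\xi_0=-1$, $\xi_1=1$, and $\nu=1$. We write $u(Z_d)$ for the optimal control. We first show that the control space must be adapted to $A$, and that the exponent $1/(N+1)$ cannot be improved by a better partition.

**THEOREM 5.** (i) *Let $U_i$ be finite-dimensional subspaces of $L^2$, and let $0<\varepsilon_i\to0$. There are an operator satisfying (1) with continuous coefficients and a target with $\|Z_d\|\le1$ such that*

$$\limsup_{i\to\infty}\ \varepsilon_i^{-1}\operatorname{dist}(u(Z_d),U_i)=\infty .$$

(ii) *For every $n$ there is $A\in\mathscr A$ with the following property. If $U$ is the space of piecewise constants on any partition of $\Omega$ into $n$ measurable sets, then*

$$\sup_{\|Z_d\|\le1}\operatorname{dist}(u(Z_d),U)\ge c\,n^{-1/(N+1)} .$$

*Proof.* Let $A=-\varrho^{-1}\Delta$, where $\varrho$ is continuous and $1/\Lambda\le\varrho\le1$. Then $S^*=\varrho(-\Delta)^{-1}$. For $\zeta\in C_0^\infty(\Omega)$ put

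$$u=\varrho\zeta,\qquad Z_d=Su-\Delta\zeta .$$

We have $S^*(Su-Z_d)=-u$. If the $C^2$ norm of $\zeta$ is at most a small constant, then $|u|\le1$ and $\|Z_d\|\le1$, and $u=u(Z_d)$ by (3). Fix $\vartheta\in C_0^\infty(\Omega)$ equal to $1$ on a ball $B$.

(i) Let $\Pi_i$ be the orthogonal projection onto $U_i$. The maps $g\mapsto(I-\Pi_i)(\vartheta g)$, from $C(\bar\Omega)$ to $L^2$, have norms at least $c$. To see this, take $g=\sin(jx_1)$ and let $j\to\infty$. By the Banach–Steinhaus theorem, $\varepsilon_i^{-1}\|(I-\Pi_i)(\vartheta g)\|$ is unbounded for a dense set of $g$. Choose $\varrho$ from this set with values in $(1/\Lambda,1)$, and let $\zeta$ be a small multiple of $\vartheta$.

(ii) Take $\varrho(x)=\kappa(jx_1)$, where $\kappa$ is smooth, nonconstant, and $1$-periodic, with values in $[1/\Lambda,1]$. Let $\eta$ be the supremum in the statement. Use for $\zeta$ small multiples of $\vartheta,\vartheta x_1,\dots,\vartheta x_N$. It follows that the map $x\mapsto\varrho(x)(1,x)\in\mathbb R^{N+1}$ is within $C\eta$, in $L^2(B)$, of a map with values in a set $E$ of at most $n$ points.

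Put $\delta_E=\min(1,\operatorname{dist}(\cdot,E))^2$. These functions are uniformly bounded and uniformly Lipschitz. Hence, as $j\to\infty$,

$$\int_B\delta_E\big(\kappa(jx_1)(1,x)\big)\,dx\longrightarrow\int_0^1\!\!\int_B\delta_E\big(\kappa(t)(1,x)\big)\,dx\,dt$$

uniformly in $E$.

The map $(t,x)\mapsto\kappa(t)(1,x)$ is a local diffeomorphism where $\kappa'\ne0$. So the right side is at least $c$ times the integral of $\delta_E$ over a fixed ball of $\mathbb R^{N+1}$. Any $n$ balls of radius $cn^{-1/(N+1)}$ cover at most half of that ball. The limit is therefore at least $cn^{-2/(N+1)}$. The left side is at most $C\eta^2$, and a large $j$ proves (ii). ∎

We next consider arbitrary schemes. Define

$$e_n(A)=\inf_{\mathscr N,\mathscr R}\ \sup_{\|Z_d\|\le1}\|u(Z_d)-\mathscr R(\mathscr N Z_d)\|,\qquad e_n=\sup_{A\in\mathscr A}e_n(A).$$

Here $\mathscr N:L^2\to\mathbb R^n$ is continuous and $\mathscr R:\mathbb R^n\to L^2$ is arbitrary. Both may be nonlinear and may depend on $A$. This covers every program (5), and every scheme of [10] whose $n$-dimensional control space is chosen independently of $Z_d$.

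**THEOREM 6.** (i) *If $1<q\le2$ and $q<q_*$, then $e_n\le Cn^{-q/N}$.*

(ii) *For all $n\ge1$, $e_n\ge e_n(-\Delta)\ge cn^{-2/N}$.*

(iii) *If $q>q_*$, then $e_n\ge cn^{-q/N}$ for infinitely many $n$.*

*Consequently,*

$$\sup\{s:\ e_n=O(n^{-s})\}=\frac{\min(2,q_*)}N. \tag{22}$$

*Proof.* Part (i) follows from (21), since that program uses $O(h^{-N})$ linear measurements of $Z_d$. We prove (iii) in three steps.

*Step 1: A concentrated adjoint state.* The numbers $t^q|\{m_{A_0}>t\}|$ are unbounded as $A_0$ and $t>0$ vary. Otherwise $m_{A_0}$ would be uniformly bounded in $L^{q_1}$ for $q_*<q_1<q$. Thus there are arbitrarily large $t$, and corresponding $A_0$, with

$$|\{m_{A_0}>t\}|\ge t^{-q}.$$

Write $B_\rho=B(0,\rho)$. Outside $B_1$, replace the coefficient matrix by a smooth convex combination of itself and $I$, so that $A_0=-\Delta$ outside $B_2$. Let $g$ solve $A_0^*g=1$ in $B_5$ with zero boundary values.

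For $F\ge0$ supported in $B_1$ we have $S_{B_5}F\ge S_{B_1}F$. Hence $g\ge m_{A_0}$ in $B_1$. Also $g\ge0$ and $\int g\le C$. Since $-\Delta g=1$ outside $B_2$, interior estimates bound $g$ and $\nabla g$ by $C$ on $B_4\setminus B_3$.

Multiply $g$ by a fixed nonnegative cutoff function that equals $1$ on $B_3$ and is supported in $B_4$. The product $g_0$ satisfies

$$0\le g_0\in C_0^\infty(B_5),\qquad|A_0^*g_0|\le C_2,\qquad|\{g_0>t\}|\ge t^{-q}.$$

*Step 2: A family of optimal controls.* Put $k=t^{-1/2}$. Choose $2n$ disjoint balls $B(x_j,5k)\subset\Omega$, where $n=\lfloor ck^{-N}\rfloor$. Give $A$ the leading coefficients $a_{il}((x-x_j)/k)$ in the $j$th ball, let $A=-\Delta$ elsewhere, and include no lower-order terms. Then $A\in\mathscr A$.

Fix $\theta\in(0,1]$ with $\theta C_2|\Omega|^{1/2}\le1/2$, and put $p_j(x)=\theta k^2g_0((x-x_j)/k)$. Then

$$|A^*p_j|\le\theta C_2,\qquad\int_\Omega\min(1,p_j)^2\ge\theta^2k^{N+2q}.$$

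Multiplying all $p_j$ by a common factor in $(0,1]$, we may assume equality in the second relation. For $z\in[-1,1]^{2n}$ set

$$p_z=\sum_jz_jp_j,\qquad u_z=P_K(-p_z),\qquad Z_z=Su_z-A^*p_z .$$

Then $u_z=u(Z_z)$ by (3). We have $\|A^*p_z\|\le1/2$ and $\|u_z\|\le Ck^q$. Since $|u_z|\le1$, estimate (2) gives $\|Su_z\|\le C\|u_z\|^{2/N}\le1/2$ for small $k$. Thus $\|Z_z\|\le1$. Both $u_z$ and $Z_z$ are odd continuous functions of $z$.

*Step 3: Two targets with the same measurements.* For $\gamma$ in the unit sphere of $\mathbb R^{n+1}$, at least $n$ of the numbers

$$\lambda_j(\gamma)=\sum_{i=0}^n\gamma_i\,j^i,\qquad j=1,\dots,2n,$$

are nonzero. By compactness there is $\delta>0$ such that, for every $\gamma$, at least $n$ of them have modulus at least $\delta$. Let $z_j(\gamma)$ be the truncation of $\lambda_j(\gamma)/\delta$ to $[-1,1]$. The map $z(\gamma)$ is odd and continuous, and at least $n$ of its coordinates are $\pm1$.

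Given $\mathscr N$, the Borsuk–Ulam theorem provides $z=z(\gamma)$ with $\mathscr NZ_z=\mathscr NZ_{-z}$. The scheme gives the same answer for the two targets, whose optimal controls are $\pm u_z$. For one of them its error is at least

$$\|u_z\|\ge(n\theta^2k^{N+2q})^{1/2}\ge cn^{-q/N}.$$

This proves (iii).

For (ii), repeat Steps 2 and 3 with $A_0=-\Delta$, a fixed nonzero $0\le g_0\in C_0^\infty(B_5)$, and any small $k$. Now $\int\min(1,p_j)^2=ck^{N+4}$, which gives the bound for large $n$. The remaining $n$ follow by monotonicity. ∎

**COROLLARY.** *For all $N\ge2$ and $\Lambda>1$ we have $e_n=O(n^{-1/(N-1)})$, and no larger exponent is valid for every $\Lambda$. If $N=2$, or if $N=3$ and $\Lambda<4$, then $e_n$ has exact order $n^{-2/N}$. If $N=3$ and $\Lambda>4$, the exponent (22) is strictly less than $2/3$.*

This follows from Theorem 6 and Lemma 1. We have not decided whether the logarithm in (20) is needed, or whether the supremum in (22) is attained when $q_*\le2$.

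## 8. Passage to Measurable Coefficients

Let $A$ have measurable coefficients satisfying (1). Take operators $A^{(i)}\in\mathscr A$ whose coefficients converge to those of $A$ almost everywhere in $\Omega$. By (2) and the Hölder estimate, there is a subsequence along which $S^{(i)}F$ converges uniformly for every $F\in L^N$.

We call any such limit $S$ a *good solution operator* for $A$; compare [5]. For continuous coefficients it gives the usual strong solution. In general it need not be unique [17]. Problem (P) is posed with any one fixed choice of $S$.

**THEOREM 7.** *Theorems 1–4 and the upper bound in Theorem 6(i) hold for every good solution operator, with the same constants. The auxiliary Dirichlet problems are understood in the same limiting sense.*

*Conversely, for each $N\ge2$ and $\Lambda>1$ there is a single operator $A$ satisfying (1), with a good solution operator, for which*

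$$\sup\{s:\ e_n(A)=O(n^{-s})\}=\min(2,q_*)/N .$$

*Proof.* Fix the mesh sizes. Pass to a further subsequence along which the resolvents and the finitely many local resolvents also converge uniformly on each $F\in L^N$. The following properties are preserved in the limit:

- relations (2), (7), and (8);
- the bound of Lemma 2;
- the locality of $\tilde R$, the inequalities $0\le\tilde R\le R$, and the bound on $\|R-\tilde R\|_\infty$.

Apart from the positivity of $m$, these are the only properties of the operators used in Sections 3, 5, and 6. The measures $\pi_x$ remain absolutely continuous on $\Omega$, by (2) and $0\le\ell^2R\le S$.

In the limit we have $m\ge0$. The inequality $\|SF\|^2\le C\int mF^2$ shows that $p=0$ almost everywhere on $\{m=0\}$, and we set $v=0$ there. To see that $Q_1$ is defined, take a nonzero $0\le\vartheta\in C_0^\infty(\Omega_k^j)$, and let $\chi_j$ be the characteristic function of this cell. The maximum principle gives $\vartheta\le C_\vartheta S^{(i)}\chi_j$ uniformly in $i$. Hence $\int_{\Omega_k^j}m=\int_\Omega S\chi_j>0$. The proofs of the upper estimates now apply unchanged.

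For the converse, take $A=-\Delta$ if $q_*\ge2$. Otherwise choose balls $B^i\subset\Omega$ with disjoint closures, and exponents $q_i\downarrow q_*$. Carry out the construction of Theorem 6(iii) inside $B^i$, with exponent $q_i$. It gives a lower bound $c_in_i^{-q_i/N}$, where $c_i$ does not depend on the chosen level $t$. Take $t$ so large that $n_i\ge i$ and $c_i\ge n_i^{-1/i}$.

Let $A$ have these coefficients in all the balls and equal $-\Delta$ elsewhere. Let $A^{(l)}$ have them only in the first $l$ balls. A subsequence of the $S^{(l)}$ defines a good solution operator $S$.

For the functions $p_z$ supported in $B^i$, we have $(A^*p_z,S^{(l)}F)=(p_z,F)$ whenever $l\ge i$. Hence $S^*A^*p_z=p_z$. Steps 2 and 3 of that proof therefore apply to $S$, and give

$$e_{n_i}(A)\ge n_i^{-q_i/N-1/i}.$$

Letting $i\to\infty$ and using the upper bound completes the proof. ∎
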